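\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}

\newcommand{\norm}[1]{\| {#1} \| }
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\sr}{\operatorname{sr}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{On Universal Subset Selection and the Spectral-Norm Approximation of Reweighted Matrix Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A matrix product $AB$ can be approximated by retaining a few of its column--row outer products and rescaling them. The retained subset is ordinarily chosen for that one product. We show that it can instead be chosen once for all products $ADB$, where $D$ is diagonal with entries in $[-1,1]$, so that only the weights depend on $D$. For error $\eps$ in the spectral norm, we bound the size of such a universal subset by an explicit function of the singular values of $A$ and $B$. For all singular values and all $\eps\le\norm{A}\norm{B}/2$, this bound is within an absolute constant of what the single product $AB$ requires in the worst case. We also obtain a universal form of the Batson--Spielman--Srivastava theorem. Every weighted graph on $N$ vertices has one set of $\Or(N/\eps^2)$ edges on which nonnegative weights reproduce the Laplacian of any subgraph, to within $\eps$ times the Laplacian of the whole graph. Weights that depend linearly on $D$, such as least-squares weights, cannot attain our bound for products. The subsets are shown to exist; we do not give an efficient algorithm for finding them.
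\end{abstract}

\section{Introduction}
\label{sec:intro}

\PARstart{L}{arge} matrix products seldom occur in isolation. The normal equations of weighted least squares, the Hessians of an interior-point method, and the Laplacians of the subgraphs of a graph all have the form $ADB$, in which $A$ and $B$ are fixed and the diagonal matrix $D$ varies. Each such product is a combination of the same rank-one terms $A_iB^i$, where $A_i$ is the $i^{\text{th}}$ column of $A$ and $B^i$ the $i^{\text{th}}$ row of $B$. It is natural to ask for one sparse representation that serves the whole family.

Consider first a single product. (We write $\norm{\cdot}$ for the spectral norm of a matrix and the Euclidean norm of a vector, $\norm{\cdot}_F$ and $\norm{\cdot}_*$ for the Frobenius and trace norms, and $\sr(A)=\norm{A}_F^2/\norm{A}^2$ for the stable rank.) Drineas et al.~\cite{dkm} showed that $k$ sampled terms give a Frobenius error of order $k^{-1/2}\norm{A}_F\norm{B}_F$. Belabbas and Wolfe~\cite{bw} separated the choice of the terms from the choice of their weights. They found the least-squares weights, expressed the resulting error through a Schur complement of the Hadamard product $(A^TA)\odot(BB^T)$, and sought to relate it to the spectra of $A$ and $B$. Their random selection rule controls the entire Schur complement, and so is not tied to $D=I$. This feature of their analysis is our starting point.

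In this paper, we determine the worst-case size of a subset that serves every diagonal $D$ with $\norm{D}\le1$, in the spectral norm. Let $\alpha_1\ge\alpha_2\ge\cdots$ and $\beta_1\ge\beta_2\ge\cdots$ be the singular values of $A$ and $B$, extended by zeros. With $h$ ranging over the nonnegative integers, put
\begin{align}
\varphi_\alpha(b)&:=\min_{h\ge0}\,(h+\alpha_{h+1}^2b^2),\nonumber\\
k_\eps&:=\sum_t\varphi_\alpha(\beta_t/\eps)+\sum_s\varphi_\beta(\alpha_s/\eps).\label{eq:k}
\end{align}
We prove that one subset of $\Or(k_\eps)$ terms approximates all these products to within $\eps$. Conversely, if $\eps\le\alpha_1\beta_1/2$, there are matrices with these singular values for which $D=I$ alone requires order $k_\eps$ terms. In this worst-case sense, selecting the terms without knowing $D$ costs only a constant factor.

The closest earlier results in the spectral norm treat one target at a time. Batson, Spielman and Srivastava~\cite{bss} approximate $AA^T$ to relative error $\eps$ with $\Or(\rank(A)/\eps^2)$ terms; see~\cite{chs} for summands of higher rank. Cohen, Nelson and Woodruff~\cite{cnw} obtain error $\eps\norm{A}\norm{B}$ for $AB$ with $\Or((\sr(A)+\sr(B))/\eps^2)$ terms. There are also proofs by partial coloring~\cite{rr20}, and versions that preserve linear constraints exactly~\cite{lwz,friedland}. These guarantees say nothing about other choices of $D$, as an example in Section~\ref{sec:problem} shows. Our bound recovers the count of~\cite{cnw} for all $D$ at once, and is smaller when the singular values decay quickly.

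Some universal statements do follow from known results. Independent sampling can be analyzed for all $D$ by the contraction principle~\cite{lt}, but it necessarily loses a logarithm: if the columns of $A=B^T$ are copies of an orthonormal basis of $\R^r$, order $r\log r$ draws are needed to meet every direction. When $A$ has a single row, our upper bound follows from the sampling theorem of Dolbeault, Krieg and Ullrich~\cite{dku}. Finally, the products $ADB$ form a zonotope, and Reis and Rothvoss~\cite{rr26} recently proved that every zonotope is approximated by one whose number of generators is linear in the dimension. Here, however, the dimension can be $\rank(A)\rank(B)$, and that many terms already suffice for exact representation.

Our proof takes its general plan from~\cite{rr26}: a one-sided probability estimate is obtained from separate convexity, then symmetrized, then used for partial coloring. To this we add two steps. The first is a comparison inequality that carries the estimate from a single sum over to the whole zonotope. The second is a decomposition of the product into blocks that are approximated to different accuracies.

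Section~\ref{sec:background} collects the Gaussian inequalities that we use, and Section~\ref{sec:problem} formulates the problem. In Section~\ref{sec:main} we deduce the main results from a sparsification theorem, which is proved in Section~\ref{sec:core}. We close in Section~\ref{sec:linear} with a lower bound for linear reweighting and remarks on complexity.

\section{Gaussian Measure of Convex Sets}
\label{sec:background}

Throughout, $g$ is a standard Gaussian vector, $\odot$ is the entrywise product, and $\one$ is the vector of ones. For a set $S$ of indices, $g_S$ is obtained from $g$ by setting the other coordinates to zero. All convex sets below are closed, and a set $\cC$ is symmetric if $\cC=-\cC$. We rely on three theorems.

\begin{enumerate}
\item \emph{Anderson's inequality}~\cite{anderson}. If $\cC$ is symmetric and convex, $X$ is a centered Gaussian vector, and $Y$ is independent of $X$, then $\Pr(X+Y\in\cC)\le\Pr(X\in\cC)$. In particular $\Pr(Tg\in\cC)\ge\Pr(g\in\cC)$ if $T$ is an orthogonal projection, or is diagonal with entries in $[0,1]$.
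\item \emph{Pr\'ekopa's theorem}~\cite{prekopa}. If $\cC$ is convex, then $y\mapsto\Pr((y,g)\in\cC)$ is log-concave.
\item \emph{The Gaussian correlation inequality}~\cite{royen}. For finitely many symmetric convex sets $\cC_j$, we have $\Pr(g\in\bigcap_j\cC_j)\ge\prod_j\Pr(g\in\cC_j)$.
\end{enumerate}

Two elementary estimates are also needed. Averaging the Gaussian density at $z+x$ and $z-x$ gives, for symmetric $\cC$,
\begin{equation}
\label{eq:shift}
\Pr(g\in z+\cC)\ge e^{-\norm{z}^2/2}\Pr(g\in\cC).
\end{equation}
The tail bound $\Pr(|g_1|>t)\le e^{-t^2/2}\le(1+t^2/2)^{-1}$ gives, for $t>0$,
\begin{equation}
\label{eq:slab}
\Pr(|g_1|\le t)\ge(1+2/t^2)^{-1}\ge e^{-2/t^2}.
\end{equation}

\section{Approximation of Reweighted Matrix Products}
\label{sec:problem}

Let $A\in\R^{m\times n}$ and $B\in\R^{n\times p}$. For $d,w\in\R^n$ we write $D=\diag(d)$ and $W=\diag(w)$, so that
\begin{equation*}
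ADB-AWB=\sum_{i=1}^n(d_i-w_i)A_iB^i.
\end{equation*}
We call $J\subset\{1,\ldots,n\}$ \emph{$\eps$-universal} if for every $d\in[-1,1]^n$ there is a $w\in\R^n$, vanishing outside $J$, such that $\norm{ADB-AWB}\le\eps$.

Two examples show how this differs from the approximation of one product. First, let $H$ be an orthogonal $r\times r$ matrix with entries $\pm r^{-1/2}$ and $r\ge2$, and take $A=B^T=[I\ H]/\sqrt2$. The first $r$ terms reproduce $AB=I$ exactly. Now let $d$ vanish on these terms and take each of the values $\pm1$ on half of the others. Then $ADB=O/2$, where $O$ is symmetric and orthogonal with zero diagonal. For every diagonal $X$ we have $\tr(O(O/2-X))=r/2$, whence $\norm{O/2-X}\ge1/2$. A subset that is exact for $AB$ is thus no better than the empty set for $ADB$.

Second, let $A=B^T$ have two rows and pairwise nonparallel columns. At most three terms span all the others, and they form a $0$-universal subset. Yet each term generates its own extreme ray of the positive semi-definite cone. If $d$ and $w$ are required to be nonnegative, all $n$ terms are therefore needed once $\eps$ is small enough.

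We are thus led to two questions:
\begin{description}
\item[Universal Selection]~\\ How small can an $\eps$-universal subset be?
\item[Restricted Reweighting]~\\ What remains possible if the weights must be nonnegative, or linear in $d$?
\end{description}

\section{Solving the Universal Selection Problem}
\label{sec:main}

The first question is answered, in the worst case, by the quantity $k_\eps$ of~\eqref{eq:k}. Below, $C$ denotes an absolute constant that may differ from one statement to the next.

\begin{Theorem}
\label{th:main}
Let $\alpha$ and $\beta$ be nonincreasing, nonnegative, finitely supported sequences, and let $\eps>0$.
\begin{enumerate}
\item[(a)] Every pair $A,B$ with singular values $\alpha,\beta$ has an $\eps$-universal subset $J$ with $|J|\le Ck_\eps$. For each $d$, the weights can be chosen so that
\begin{equation}
\label{eq:stable}
\sum_i|w_i|\norm{A_i}\norm{B^i}\le3\sum_i\norm{A_i}\norm{B^i}.
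\end{equation}
\item[(b)] If $\eps\le\alpha_1\beta_1/2$, there is a pair $A,B$ with singular values $\alpha,\beta$ for which every $w$ satisfying $\norm{AB-AWB}\le\eps$ has at least $k_\eps/328$ nonzero entries.
\end{enumerate}
\end{Theorem}

To interpret this result, note that for $\lambda\ge1$ we have $\varphi_\alpha(\lambda b)\le\lambda^2\varphi_\alpha(b)$, and hence $k_{\eps/\lambda}\le\lambda^2k_\eps$. We also have
\begin{equation}
\label{eq:phi}
\min(1,\alpha_1^2b^2)\le\varphi_\alpha(b)\le\min(\rank(A),\alpha_1^2b^2).
\end{equation}
Consequently $k_\eps$ is at most twice the exact count $\rank(A)\rank(B)$ noted in~\cite{bw}, and at most the count $(\sr(A)+\sr(B))\norm{A}^2\norm{B}^2/\eps^2$ of~\cite{cnw}.

It can be far smaller than both. Suppose that $\alpha_s,\beta_s\le s^{-a}$ with $a>1/2$, and put $T=\eps^{-1/a}\ge1$. For $t>T$ we have $\varphi_\alpha(\beta_t/\eps)\le(T/t)^{2a}$. For $t\le T$, the choice $h=\lfloor(T/t)^{2a/(1+2a)}\rfloor$ gives $\varphi_\alpha(\beta_t/\eps)\le2(T/t)^{2a/(1+2a)}$. Summing, we find $k_\eps=\Or(T)$ for fixed $a$. One set of $k$ terms then approximates every $ADB$ with error $\Or(k^{-a})$, in place of the Monte Carlo rate $k^{-1/2}$.

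Part (a) rests on a sparsification theorem for sums of absolute values. Its data are:
\begin{itemize}
\item finitely many families $(M_i^\nu)_{i=1}^n$ of symmetric positive semi-definite (SPSD) matrices, whose size may depend on $\nu$, with $\sum_iM_i^\nu\preceq I$;
\item a subspace $E\subset\R^n$;
\item tolerances $0<\eps_\nu\le\eta\le1/2$.
\end{itemize}
Writing $r_\nu=\sum_i\tr M_i^\nu$, we define the \emph{cost} of the data as
\begin{equation*}
K:=\sum_\nu\frac{r_\nu}{\eps_\nu^2}+\frac{\dim E}{\eta^4}.
\end{equation*}
We call $f\in\R^n$ \emph{admissible} if it has a representation
\begin{equation}
\label{eq:adm}
f_i=\xi_i+\sum_\nu\tr(\Lambda_\nu M_i^\nu)
\end{equation}
with $\xi\in E$ and symmetric matrices $\Lambda_\nu$. For such $f$ we put
\begin{equation*}
\rho(f):=\eta\norm{f}_1+\inf\sum_\nu\eps_\nu\norm{\Lambda_\nu}_*,
\end{equation*}
where the infimum is over all representations~\eqref{eq:adm}.

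\begin{Theorem}
\label{th:core}
There is a vector $v\ge0$ with at most $C(K+\eta^{-2})$ nonzero entries such that, for every admissible $f$,
\begin{equation}
\label{eq:core}
\Big|\sum_{i=1}^n(v_i-1)|f_i|\Big|\le\rho(f).
\end{equation}
\end{Theorem}

We postpone the proof to Section~\ref{sec:core}. The absolute values $|f_i|$ are what make the support of $v$ universal, as the first step below shows.

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}(a)]
\emph{Duality.} Take any data with $\eta=1/2$, and let $v$ be given by Theorem~\ref{th:core}. We claim that for every $d\in[-1,1]^n$ there is a $w$ with $|w_i|\le2v_i$ such that, for all $\nu$,
\begin{equation}
\label{eq:primal}
d-w\perp E,\qquad\Big\|\sum_i(d_i-w_i)M_i^\nu\Big\|\le2\eps_\nu.
\end{equation}
Let $\mathcal{T}x$ be the tuple consisting of the matrices $\sum_ix_iM_i^\nu$ and the orthogonal projection of $x$ onto $E$. Consider the compact convex set of all $\mathcal{T}w+((Y_\nu)_\nu,0)$, where $|w_i|\le2v_i$ and $Y_\nu$ is symmetric with $\norm{Y_\nu}\le2\eps_\nu$. With $f$ as in~\eqref{eq:adm}, its support function at $((\Lambda_\nu)_\nu,\xi)$ equals
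\begin{equation*}
2\sum_iv_i|f_i|+2\sum_\nu\eps_\nu\norm{\Lambda_\nu}_*.
\end{equation*}
By~\eqref{eq:core} this is at least $\norm{f}_1\ge\langle d,f\rangle$. The set therefore contains $\mathcal{T}d$, which is the claim.

\emph{Normalization.} If $\eps\ge\alpha_1\beta_1$, the empty set is $\eps$-universal. Otherwise, since $k_{\eps/24}\le24^2k_\eps$, it suffices after scaling to assume $\alpha_1\beta_1\ge1$ and to find a $24$-universal subset of size $\Or(k_1)$.

By orthogonal changes of basis, we may assume that the rows of $A$ are orthogonal with norms $\alpha_s$, and the columns of $B$ are orthogonal with norms $\beta_t$. We delete zero rows of $A$ and zero columns of $B$. Leaving the matrices unchanged, we now round each positive $\alpha_s$ and $\beta_t$ up to a power of two. This multiplies $k_1$ by at most $16$. Call the new value $k$; by~\eqref{eq:phi}, $k\ge1$.

\emph{Decomposition into blocks.} For each $b>0$ fix a minimizer $h$ in the definition of $\varphi_\alpha(b)$, and put $\hat a(b)=\alpha_{h+1}$. Define $\hat b(a)$ from $\varphi_\beta(a)$ in the same way. Adding the optimality inequalities at $b$ and $b'$ gives $(\hat a(b)^2-\hat a(b')^2)(b^2-b'^2)\le0$. Thus $\hat a$ is nonincreasing, and likewise $\hat b$.

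Let $\Gamma$ be the set of pairs $(a,b)$ of integer powers of two with $a\le\alpha_1$ and $b\le\beta_1$, such that
\begin{equation*}
ab\le1\quad\text{or}\quad\big(a\le\hat a(b)\text{ and }b\le\hat b(a)\big).
\end{equation*}
This set is closed under halving either coordinate. A pair with $ab<1$ is not maximal in $\Gamma$, because $\alpha_1\beta_1\ge1$ allows one of its coordinates to be doubled. Hence $\Gamma$ has finitely many maximal pairs $(a_j,b_j)$, $j=1,\ldots,L$, and they satisfy $c_j:=a_jb_j\ge1$. We order them so that $a_1>\cdots>a_L$ and $b_1<\cdots<b_L$. With $a_{L+1}=b_0=0$, define
\begin{align*}
R_j&:=\{s:a_{j+1}<\alpha_s\le a_j\},\\
C_j&:=\{t:b_{j-1}<\beta_t\le b_j\}.
\end{align*}
Then $(\alpha_s,\beta_t)\in\Gamma$ exactly when $(s,t)\in R_j\times C_l$ for some $l\le j$.

Call the remaining positions $(s,t)$ \emph{exact}. An exact position satisfies $\alpha_s>\hat a(\beta_t)$ or $\beta_t>\hat b(\alpha_s)$, and hence $s\le\varphi_\alpha(\beta_t)$ or $t\le\varphi_\beta(\alpha_s)$. There are therefore at most $k$ exact positions.

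Let $A_{(j)}$ consist of the rows of $A$ in $R_j$, and $B_{(j)}$ of the columns of $B$ in $C_j$. Then $\norm{A_{(j)}}\le a_j$ and $\norm{B_{(j)}}\le b_j$. For $t\in C_j$ we have $(a_j,\beta_t)\in\Gamma$. Either alternative in the definition of $\Gamma$ gives $a_j^2\beta_t^2\le\varphi_\alpha(\beta_t)$, the first by way of~\eqref{eq:phi}. The same argument applies to the rows, and so
\begin{equation}
\label{eq:budget}
\sum_j\big(b_j^2\norm{A_{(j)}}_F^2+a_j^2\norm{B_{(j)}}_F^2\big)\le k.
\end{equation}

\emph{Choice of the data.} For each nonempty block $R_j\times C_l$ with $l\le j$, form $z_i$ by stacking the $i^{\text{th}}$ columns of $A_{(j)}/a_j$ and $B_{(l)}^T/b_l$, and put
\begin{equation*}
M_i^{jl}:=\frac{z_iz_i^T}{2(1+j-l)^2},\qquad\eps_{jl}:=\frac1{2\min(c_j,c_l)}.
\end{equation*}
Then $\sum_iM_i^{jl}\preceq I$, $\eps_{jl}\le1/2$, and
\begin{equation*}
\frac{r_{jl}}{\eps_{jl}^2}\le\frac{2\big(b_j^2\norm{A_{(j)}}_F^2+a_l^2\norm{B_{(l)}}_F^2\big)}{(1+j-l)^2}.
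\end{equation*}
By~\eqref{eq:budget} these quantities sum to at most $\pi^2k/3\le4k$. Let $E$ be spanned by the vectors $(A_{si}B_{it})_i$ for the exact positions $(s,t)$, together with the vector $(\norm{A_i}\norm{B^i})_i$. With $\eta=1/2$, the cost is at most $4k+16(k+1)$. Theorem~\ref{th:core} thus gives a $v$ whose support $J$ has size $\Or(k)$.

\emph{The error.} Given $d$, take $w$ as in~\eqref{eq:primal}. The matrix $A(D-W)B$ vanishes in every exact position. With $q=j-l$, the off-diagonal block of $\sum_i(d_i-w_i)M_i^{jl}$ yields
\begin{equation*}
\norm{A_{(j)}(D-W)B_{(l)}}\le\frac{2(1+q)^2a_jb_l}{\min(c_j,c_l)}\le\frac{2(1+q)^2}{2^{q}},
\end{equation*}
because $a_jb_l/c_j=b_l/b_j$ and $a_jb_l/c_l=a_j/a_l$ are both at most $2^{-q}$. Blocks with the same $q$ occupy disjoint rows and disjoint columns. Therefore
\begin{equation*}
\norm{A(D-W)B}\le\sum_{q\ge0}2(1+q)^22^{-q}=24.
\end{equation*}
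Finally, \eqref{eq:core} applied to $f_i=\norm{A_i}\norm{B^i}$ gives $\sum_iv_if_i\le\frac32\sum_if_i$, and~\eqref{eq:stable} follows from $|w_i|\le2v_i$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}(b)]
It suffices to construct a pair with $AA^T\preceq\diag(\alpha_s^2)$ and $B^TB\preceq\diag(\beta_t^2)$. Equality is then reached by appending columns to $A$ that are matched with zero rows of $B$, and conversely; this adds only zero terms.

By transposition we may assume that the first sum in~\eqref{eq:k} is at least $k_\eps/2$. Putting $y_t=\beta_t/(2\eps)$, we then have $\sum_t\varphi_\alpha(y_t)\ge k_\eps/8$. Let $h_t$ be the largest $h\ge1$ with $\alpha_h^2y_t^2\ge h$, or zero if there is none. If $h_t\ge1$, maximality gives $\varphi_\alpha(y_t)\le2h_t+1\le3h_t$. Define
\begin{equation*}
U:=\{t:h_t=0,\ \beta_t>0\},\qquad\omega:=\sum_{t\in U}\alpha_1^2\beta_t^2/\eps^2.
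\end{equation*}
Then
\begin{equation}
\label{eq:split}
k_\eps/8\le3\sum_th_t+\omega/4.
\end{equation}
We give one construction for each term on the right, writing $e_s$ for the coordinate vectors.

For $l\ge0$ let $S_l=\{s:2^{l-1}<s\le2^l\}$ and $T_l=\{t:2^l\le h_t<2^{l+1}\}$, so that $h_t/4\le|S_l|\le h_t$ for $t\in T_l$. For every $l$ and every $(s,t)\in S_l\times T_l$, introduce a term with
\begin{equation*}
A_i=\alpha_se_s/\sqrt{|T_l|},\qquad B^i=\beta_te_t^T/\sqrt{|S_l|}.
\end{equation*}
The required bounds on $AA^T$ and $B^TB$ hold. Each term occupies its own entry of the product, and since $s\le h_t$, the square of that entry is at least $4\eps^2/|T_l|$. Every row of the error has norm at most $\eps$, so at most a quarter of the terms in any row can be omitted. At least $\frac3{16}\sum_th_t$ terms must therefore be retained.

Next suppose that $\omega>0$. The hypothesis on $\eps$ gives $1\notin U$. For $t\in U$ put $\pi_t=\alpha_1^2\beta_t^2/(\omega\eps^2)$, so that $\sum_t\pi_t=1$ and $\pi_t\le4/\omega$. Take one term for each $t\in U$, with
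\begin{equation*}
A_t=\alpha_1\sqrt{\pi_t}\,e_1,\qquad B^t=(\beta_1\sqrt{\pi_t}\,e_1+\beta_te_t)^T/\sqrt2.
\end{equation*}
Here $AA^T=\alpha_1^2e_1e_1^T$, and the bound on $B^TB$ follows from $(x+y)^2/2\le x^2+y^2$. With $z_t=(1-w_t)\pi_t$, the squared error is
\begin{equation*}
\frac{\alpha_1^2\beta_1^2}2\Big(\sum_tz_t\Big)^2+\frac{\omega\eps^2}2\sum_tz_t^2.
\end{equation*}
If this is at most $\eps^2$, then $|\sum_tz_t|\le1/\sqrt2$ and $\sum_tz_t^2\le2/\omega$. The support $J$ of $w$ then satisfies
\begin{equation*}
1-\frac1{\sqrt2}\le\sum_{t\in J}(\pi_t-z_t)\le\frac{4|J|}\omega+\sqrt{\frac{2|J|}\omega},
\end{equation*}
which forces $|J|\ge\omega/100$.

If $k$ is the larger of these two lower bounds, \eqref{eq:split} gives $k_\eps/8\le16k+25k$, as required.
\end{IEEEproof}

\subsection{Nonnegative Weights and Graph Laplacians}

The second example of Section~\ref{sec:problem} shows that signed weights are necessary in Theorem~\ref{th:main}, even for nonnegative $d$. At the stable-rank count they can be avoided, and the approximation then holds in both directions.

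\begin{Theorem}
\label{th:pos}
Let $M_1,\ldots,M_n$ be SPSD with $\sum_iM_i\preceq I$ and $\sum_i\tr M_i\le r$, where $r\ge1$, and let $0<\eps\le1$. There is a $v\ge0$ with at most $Cr/\eps^2$ nonzero entries such that $\norm{\sum_i(v_i-1)M_i}\le\eps$ and the two sets
\begin{equation*}
\Big\{\sum_id_iM_i:0\le d\le\one\Big\},\quad\Big\{\sum_iw_iM_i:0\le w\le v\Big\}
\end{equation*}
are within Hausdorff distance $\eps$ in the spectral norm.
\end{Theorem}

\begin{IEEEproof}
Apply Theorem~\ref{th:core} to this one family, with $E=\{0\}$ and $\eps_1=\eta=\eps/2$. For $f_i=\tr(\Lambda M_i)$, the spectral decomposition of $\Lambda$ gives $\norm{f}_1\le\norm{\Lambda}_*$, and hence
\begin{equation*}
\Big|\sum_i(v_i-1)|f_i|\Big|\le\eps\norm{\Lambda}_*.
\end{equation*}
Taking $\Lambda=yy^T$ proves the first assertion, which in turn gives $|\sum_i(v_i-1)f_i|\le\eps\norm{\Lambda}_*$ for all $\Lambda$. The support functions of the two sets at $\Lambda$ are $\sum_i(f_i+|f_i|)/2$ and $\sum_iv_i(f_i+|f_i|)/2$. They differ by at most $\eps\norm{\Lambda}_*$, which is the second assertion.
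\end{IEEEproof}

For a product of nonzero matrices, stack $A_i/\norm{A}$ and $(B^i)^T/\norm{B}$ into $z_i$ and take $M_i=z_iz_i^T/2$. We obtain one set of $\Or((\sr(A)+\sr(B))/\eps^2)$ terms on which nonnegative weights approximate every $ADB$ with $0\le d\le\one$ to within $\eps\norm{A}\norm{B}$. For graphs we obtain the following strengthening of~\cite{bss}, up to the value of the constant.

\begin{Corollary}
\label{cor:graph}
Let $L=\sum_eL_e$ be the Laplacian of a graph on $N$ vertices with positive edge weights, written as a sum over its edges, and let $0<\eps\le1$. There is a set $J$ of at most $CN/\eps^2$ edges with the following property. For every choice of $d_e\in[0,1]$, and in particular for every subgraph, there are $w_e\ge0$ such that
\begin{equation*}
-\eps L\preceq\sum_{e\in J}w_eL_e-\sum_ed_eL_e\preceq\eps L.
\end{equation*}
\end{Corollary}

\begin{IEEEproof}
Apply Theorem~\ref{th:pos} to the matrices $L^{-1/2}L_eL^{-1/2}$ on the range of $L$.
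\end{IEEEproof}

If $1/\kappa\le d_e\le1$ for all $e$, then $L\preceq\kappa\sum_ed_eL_e$. A single set of $\Or(\kappa^2N/\eps^2)$ edges therefore supports a $(1\pm\eps)$ spectral sparsifier of every such reweighting of the graph.

\section{Sparsification of Sums of Absolute Values}
\label{sec:core}

We obtain Theorem~\ref{th:core} by repeatedly removing a fixed fraction of the terms. One step is described by the following lemma.

\begin{Lemma}
\label{lem:step}
Suppose that the data have cost $K\le\delta^4n$, where $0<\delta\le1/25$. Then there is an $x\in\{-1,0,1\}^n$, with at least $n/100$ entries equal to $-1$, such that for every admissible $f$
\begin{equation*}
\Big|\sum_ix_i|f_i|\Big|\le25\,\delta\rho(f).
\end{equation*}
\end{Lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{th:core}]
Put $\gamma_i=\sum_\nu\tr(M_i^\nu)/\eps_\nu^2$. Unless $\gamma=0$, adjoin the family of $1\times1$ matrices $\gamma_i/\sum_j\gamma_j$, with tolerance $\eta$. The enlarged data have cost at most $K':=K+\eta^{-2}$. Enlargement does not increase $\rho$, so it suffices to prove~\eqref{eq:core} for the enlarged data.

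We start from $v=\one$. Suppose that the current $v\ge0$ satisfies~\eqref{eq:core} and has $n'>CK'$ nonzero entries, where $C^{1/4}=4\cdot10^4$. Taking $f_i=y^TM_i^\nu y$ for unit vectors $y$, we find
\begin{equation*}
\sum_iv_iM_i^\nu\preceq(1+\eta+\eps_\nu)I\preceq2I.
\end{equation*}
For the adjoined family this reads $\sum_iv_i\gamma_i\le2\sum_i\gamma_i$. On the support of $v$, the matrices $v_iM_i^\nu/2$ and the subspace $v\odot E$ are therefore valid data of cost at most $K'$, with the same tolerances.

If $f$ is admissible, then $f'=v\odot f/2$ is admissible for the new data. By~\eqref{eq:core} we have $\norm{f'}_1\le(\norm{f}_1+\rho(f))/2$, so the new value of $\rho$ at $f'$ is at most $2\rho(f)$. Lemma~\ref{lem:step} with $\delta=(K'/n')^{1/4}$ gives an $x$ with
\begin{equation*}
\Big|\sum_iv_ix_i|f_i|\Big|\le100\,\delta\rho(f).
\end{equation*}
We replace $v_i$ by $v_i(1+x_i)$, which leaves at most $0.99n'$ nonzero entries.

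The values of $\delta$ used so far grow by a factor of at least $0.99^{-1/4}$ at each step, and none exceeds $C^{-1/4}$. Their sum is at most $400C^{-1/4}=1/100$. Adding the changes from all steps, we see that the new $v$ still satisfies~\eqref{eq:core}. The process thus continues until at most $CK'$ entries remain.
\end{IEEEproof}

Three auxiliary results are needed for Lemma~\ref{lem:step}. The first introduces the absolute values. It is a small-ball counterpart of the contraction principle~\cite{lt}, proved by the shifting argument familiar from the Sauer--Shelah lemma~\cite{frankl}.

\begin{Lemma}
\label{lem:fold}
Let $\cF\subset\R^n$ be nonempty and bounded, and let $X_1,\ldots,X_n$ be independent symmetric random variables. For every $\tau$,
\begin{equation*}
\Pr\Big(\sup_{f\in\cF}\sum_iX_i|f_i|\le\tau\Big)\ge\Pr\Big(\sup_{f\in\cF}\sum_iX_if_i\le\tau\Big).
\end{equation*}
\end{Lemma}

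\begin{IEEEproof}
We replace $f_i$ by $|f_i|$ for one $i$ at a time. Condition on the other variables and on $|X_i|=t$, and let $R(f)$ be the sum of the other terms. We count the signs of $X_i$ for which the supremum is at most $\tau$. If both signs qualify before the replacement, then $R(f)+t|f_i|\le\tau$ for all $f$, and both qualify after it. If one sign qualifies before, then $R(f)-t|f_i|\le\tau$ for all $f$, and the negative sign qualifies after. The count never decreases.
\end{IEEEproof}

This comparison is one-sided. The next lemma restores the other side at the expense of some coordinates. It is a Gaussian variant of~\cite[Theorem~22]{rr26}, and the second half of its proof follows the idea of Milman and Pajor~\cite{mp}.

\begin{Lemma}
\label{lem:sym}
Let $F:\R^n\to\R$ be convex, positively homogeneous, and nondecreasing in each coordinate, with $F(\one)\le1$. Let $\tau>0$, and suppose that $\Pr(F(\sigma\odot g)\le\tau)\ge e^{-\Delta}$ for all $\sigma\in(0,1]^n$. Then there is a set $S$, omitting at most $\Delta/\tau^2$ indices, such that
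\begin{equation*}
\Pr\big(F(g_S)\le5\tau\text{ and }F(-g_S)\le5\tau\big)\ge e^{-2\Delta}.
\end{equation*}
\end{Lemma}

\begin{IEEEproof}
Let $\cC=\{F\le\tau\}$ and
\begin{equation*}
\psi_\sigma(y):=\log\Pr(\sigma\odot g+y\in\cC).
\end{equation*}
This function is finite, smooth and nonincreasing in each coordinate, and it is concave by Pr\'ekopa's theorem. The vector $u(\sigma):=-\nabla\psi_\sigma(-\tau\one)$ is nonnegative and continuous in $\sigma$. By concavity,
\begin{equation*}
\tau\sum_iu_i(\sigma)\le\psi_\sigma(-\tau\one)-\psi_\sigma(0)\le\Delta.
\end{equation*}
The map with coordinates $\max(1,u_i(\sigma)/\tau)^{-1/2}$ therefore sends the cube $[\max(1,\Delta/\tau^2)^{-1/2},1]^n$ continuously into itself. By Brouwer's theorem it has a fixed point $\sigma$. At this point $\sigma_i^2u_i\le\tau$ for all $i$. The set $S=\{i:u_i\le\tau\}$ omits at most $\Delta/\tau^2$ indices, and $\sigma_i=1$ on $S$.

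Let $X$ and $X'$ be independent copies of $\sigma\odot g-\tau\one$. By monotonicity, $P:=\Pr(X\in\cC)\ge e^{-\Delta}$. Differentiating the Gaussian density gives
\begin{equation*}
\mu:=\E(X\mid X\in\cC)=-\tau\one-\sigma\odot\sigma\odot u\ge-2\tau\one.
\end{equation*}

The vectors $Z=(X+X')/2$ and $Y=(X-X')/2$ are independent, and $Y$ is distributed as $\sigma\odot g/\sqrt2$. The function $G(z):=\Pr(z+Y\in\cC,\ z-Y\in\cC)$ is log-concave, again by Pr\'ekopa's theorem. Conditionally on $X,X'\in\cC$, the vector $Z$ has mean $\mu$ and has density $G/P^2$ with respect to its unconditioned law. Jensen's inequality and the nonnegativity of relative entropy now give
\begin{equation*}
\log G(\mu)\ge\E\big(\log G(Z)\mid X,X'\in\cC\big)\ge\log P^2.
\end{equation*}

With probability at least $e^{-2\Delta}$ we thus have, for both signs,
\begin{equation*}
F(\pm Y)\le F(\mu\pm Y)+F(-\mu)\le3\tau.
\end{equation*}
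These two inequalities define a symmetric convex set. By Anderson's inequality we may replace $Y$ by $g_S/\sqrt2$, and $3\sqrt2\le5$.
\end{IEEEproof}

The last auxiliary result is a small-ball estimate for one SPSD family. Estimates of this kind are known (see~\cite{rr20,rr26,as}). We prove the dimension-free form that we need by the separate-convexity method of~\cite{rr26}.

\begin{Lemma}
\label{lem:ball}
Let $M_1,\ldots,M_n$ be SPSD with $\sum_iM_i\preceq I$ and $\sum_i\tr M_i=r$, and let $\tau>0$. There is a set $S$, omitting at most $3r/\tau^2$ indices, such that
\begin{equation*}
\Pr\Big(\Big\|\sum_{i\in S}g_iM_i\Big\|\le5\tau\Big)\ge e^{-4r}.
\end{equation*}
\end{Lemma}

\begin{IEEEproof}
Discard the at most $r/\tau^2$ indices with $\tr M_i>\tau^2$, and write $M(x)=\sum_ix_iM_i$ over the others. Put $V(x)=\det(I-M(x)/\tau)$ if $M(x)\prec\tau I$, and $V(x)=0$ otherwise.

The function $V$ is convex in each coordinate separately. Indeed, if $V(x)>0$, there are $\lambda_j\ge0$ such that for all real $t$
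\begin{equation*}
V(x+te_i)=V(x)\prod_j\max(1-t\lambda_j,0).
\end{equation*}
This is a product of nonnegative, nonincreasing convex functions of $t$, and so is convex. Applying Jensen's inequality in one coordinate at a time gives $\E V(\sigma\odot g)\ge V(0)=1$ for all $\sigma\in(0,1]^n$.

On the other hand $V(x)\le\exp(-\tr M(x)/\tau)$, so that
\begin{equation*}
\E V(\sigma\odot g)^2\le\exp\Big(\frac2{\tau^2}\sum_i(\tr M_i)^2\Big)\le e^{2r}.
\end{equation*}
By the Cauchy--Schwarz inequality, $\Pr(V(\sigma\odot g)>0)\ge e^{-2r}$. We conclude by Lemma~\ref{lem:sym}, with $F(x)=\lambda_{\max}(M(x))$ and $\Delta=2r$.
\end{IEEEproof}

It remains to combine the three lemmas.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:step}]
Apply Lemma~\ref{lem:ball} to each family with threshold $\delta\eps_\nu$, and let $S$ be the intersection of the resulting sets. It omits at most $3K/\delta^2\le3\delta^2n$ indices. From now on we work in $\R^S$. By Anderson's inequality and the Gaussian correlation inequality, the set
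\begin{equation*}
\cC_1:=\Big\{x:\Big\|\sum_{i\in S}x_iM_i^\nu\Big\|\le5\delta\eps_\nu\text{ for all }\nu\Big\}
\end{equation*}
has Gaussian measure at least $\exp(-4\sum_\nu r_\nu)\ge\exp(-4\eta^2K)$.

Let $\Pi$ be the orthogonal projection of $\R^S$ onto the space of restrictions to $S$ of the vectors in $E$. The coordinate $(\Pi g)_i$ has variance $\Pi_{ii}$, and $\tr\Pi\le\dim E\le\eta^4K$. The correlation inequality and~\eqref{eq:slab} give
\begin{equation*}
\Pr(\norm{\Pi g}_\infty\le\delta\eta)\ge\exp(-2\eta^2K/\delta^2).
\end{equation*}
The vector $g-\Pi g$ is independent of $\Pi g$, and by Anderson's inequality it lies in $\cC_1$ with probability at least $\exp(-4\eta^2K)$. Since $K\le\delta^4n$ and $\delta\le1/25$, the two events occur together with probability at least $e^{-\Delta}$, where $\Delta:=3\eta^2\delta^2n$.

Suppose that both occur, and let $f$ have the representation~\eqref{eq:adm}. As $g-\Pi g$ is orthogonal to the restriction of $\xi$, we have
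\begin{equation*}
\sum_{i\in S}g_if_i\le5\delta\sum_\nu\eps_\nu\norm{\Lambda_\nu}_*+\delta\eta\norm{f}_1.
\end{equation*}
Taking the infimum over representations bounds the left side by $5\delta\rho(f)$.

Let $\cF$ be the set of admissible $f$ with $\rho(f)\le\eta$, and let $\tau=5\delta\eta$. We have shown that the symmetric convex set $\{x:\sup_{f\in\cF}\sum_{i\in S}x_if_i\le\tau\}$ has Gaussian measure at least $e^{-\Delta}$. By Anderson's inequality and Lemma~\ref{lem:fold}, the function
\begin{equation*}
F(x):=\sup_{f\in\cF}\sum_{i\in S}x_i|f_i|
\end{equation*}
satisfies $\Pr(F(\sigma\odot g)\le\tau)\ge e^{-\Delta}$ for all $\sigma\in(0,1]^S$. It also meets the other hypotheses of Lemma~\ref{lem:sym}, since $\norm{f}_1\le1$ on $\cF$.

That lemma discards at most $\Delta/\tau^2=3n/25$ further indices, and leaves a set $S'$ of size $n'\ge n/2$. The symmetric convex set
\begin{equation*}
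\cC_2:=\{x\in\R^{S'}:F(x)\le5\tau,\ F(-x)\le5\tau\}
\end{equation*}
has Gaussian measure at least $e^{-2\Delta}\ge e^{-0.005n'}$.

We finish with the pigeonhole argument of Giannopoulos~\cite{giannopoulos}. By~\eqref{eq:shift}, the measures of the translates $z+\cC_2$, for $z\in\{-1,1\}^{S'}$, sum to at least
\begin{equation*}
2^{n'}e^{-n'/2}e^{-0.005n'}\ge e^{0.18n'}.
\end{equation*}
Some point therefore lies in at least this many translates. By the entropy bound, a Hamming ball of radius $n'/25$ has at most $e^{0.17n'}$ elements. Hence two intersecting translates have centers $z,z'$ that differ in more than $n'/25$ coordinates.

The vector $x=(z-z')/2$ lies in $\cC_2$, by symmetry and convexity. After a change of sign if necessary, at least $n'/50\ge n/100$ of its entries equal $-1$. Extend $x$ by zeros. Since $5\tau=25\delta\eta$, the required inequality follows by homogeneity in $f$.
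\end{IEEEproof}

\section{Linear Reweighting and Complexity}
\label{sec:linear}

For a fixed subset, the least-squares weights of~\cite{bw} are a linear function of $d$. So are the weights of importance sampling. No rule of this kind can attain the bound of Theorem~\ref{th:main}, however the subset is chosen.

\begin{Proposition}
\label{prop:linear}
Index $n=r^2$ terms by the pairs $(s,t)$ with $1\le s,t\le r$, and let $A_{(s,t)}=e_s/\sqrt r$ and $B^{(s,t)}=e_t^T/\sqrt r$. For every subset $J$ and every linear map $d\mapsto w$ into the vectors supported on $J$, there is a $d\in[-1,1]^n$ with
\begin{equation*}
\norm{ADB-AWB}\ge1-|J|/r^2.
\end{equation*}
\end{Proposition}

\begin{IEEEproof}
Let $y,z\in\{-1,1\}^r$ be independent and uniformly distributed. Put $d_{st}=y_sz_t$ outside $J$ and $d_{st}=0$ on $J$. The error is at least
\begin{equation*}
\frac1r\,y^TA(D-W)Bz=\frac1{r^2}\sum_{s,t}y_sz_t(d_{st}-w_{st}).
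\end{equation*}
The random variables $y_sz_t$ are orthonormal. For $(s,t)\in J$, the weight $w_{st}$ is a linear combination of those indexed outside $J$, and so $\E(y_sz_tw_{st})=0$. The right side therefore has mean $1-|J|/r^2$.
\end{IEEEproof}

In this example $A$ and $B$ each have $r$ singular values equal to one. Linear reweighting needs at least $(1-\eps)r^2$ terms, whereas Theorem~\ref{th:main} needs $\Or(r/\eps^2)$. For fixed $\eps<1$, optimizing the weights in the spectral norm thus reduces the number of terms from quadratic to linear in $r$.

Once $J$ is known, the best weights for a given $d$ minimize the spectral norm of an affine function of $|J|$ variables. This is a semi-definite program, and remains one under the constraint~\eqref{eq:stable} or $0\le w\le v$. Our choice of $J$, by contrast, relies on a fixed-point theorem and the pigeonhole principle, and we have not tried to make the constants small. We do not know whether a universal subset of size $\Or(k_\eps)$ can be found in polynomial time.

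\end{document}
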